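# A short proof that iterated learning in deep linear networks requires multiple generations

Claude

*Autonomous unpublished manuscript*

A language that is passed from learner to learner tends to keep what is learned quickly and lose what is learned slowly. Jarvis, Klein, Rosman, and Saxe studied this process in deep linear networks. They showed that many generations can remove the unwanted modes of a dataset in cases where one optimally stopped learner cannot. Here we derive their theorem from a single identity: in a suitable coordinate, one generation multiplies a mode by $1-e^{-\lambda t}$, where $\lambda$ is its current singular value and $t$ is the training time. It follows in a few lines that $N$ generations, each trained for time $(\ln N)/\theta$, keep the modes above $\theta$ and erase those below it as $N\to\infty$. The same identity shows why one generation fails. The proof needs no formula for the time at which a mode starts or finishes learning, and it accounts for the small loss that the wanted modes suffer in every generation.

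iterated learning | linear neural networks | early stopping

Structure can accumulate in a language through transmission alone (1). In iterated learning (IL), each learner trains for a limited time on the output of its predecessor and then supplies the data for its successor. It is natural to ask whether the chain is needed, or whether one learner, stopped at the best moment, would do as well.

Jarvis et al. (2, 3) answer this question for deep linear networks. Their central result, Theorem 2 of ref. 2, is that multiple generations are necessary to guarantee that only the unwanted modes are removed. It has two halves: one generation can fail, and sufficiently many succeed. Their argument, as outlined in the main text of ref. 2, has three steps. It gives a counterexample for one generation, compares the convergence times of the modes, and then follows the escaping time of an unwanted mode over generations while treating the wanted singular values as constant.

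In this work we prove both halves without computing any of these times and without holding any singular value constant. We first put the dynamics in product form and relate this to earlier work. We then prove the theorem and draw some consequences. No result of ref. 2 is used in the proof.

> **Significance**
>
> A single learner gets one chance to tell strong patterns from weak ones. A chain of learners repeats the test many times. In a linear network, each repetition costs a pattern an amount that is exponentially small in its strength. The length of the chain can therefore be chosen so that these costs add up to almost everything for weak patterns and almost nothing for strong ones.

## Iterated Learning Dynamics in Product Form

We use the model of ref. 2: a linear network with one hidden layer, trained by gradient flow on the quadratic loss. For a dataset $(X,Y)$ of $P$ examples, write $\Sigma^x=XX^T/P$ and $\Sigma^{yx}=YX^T/P$. A *mode* is a positive singular value $\lambda$ of $\Sigma^{yx}$ together with its singular vectors. Its right singular vector is assumed to be an eigenvector of $\Sigma^x$, with eigenvalue $\delta>0$. We call $a=\lambda/\delta$ the *target* of the mode.

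Every learner starts each mode at the same small strength $\pi_0>0$, which lies below all the original targets. In suitable time units the strength $\pi(t)$ of a mode obeys (4, 5)

$$\frac{d\pi}{dt}=\pi(\lambda-\delta\pi),\qquad \pi(0)=\pi_0 . \tag{1}$$

A learner's outputs are the labels for the next learner. So if generation $G$ has target $a^{(G)}$ and stops at time $t$, then $a^{(G+1)}$ is the strength it has reached, and the next singular value is $\delta a^{(G+1)}$. We start from $a^{(0)}=a$. *Materials and Methods* derives these rules from the network.

The whole argument uses the coordinate

$$z(x)=1-\pi_0/x,$$

a continuous increasing bijection from $[\pi_0,\infty)$ to $[0,1)$. By Eq. 1,

$$\frac{d}{dt}z(\pi)=\pi_0\Big(\frac{\lambda}{\pi}-\delta\Big)=\lambda\big(z(a)-z(\pi)\big).$$

This equation is linear and $z(\pi_0)=0$, so

$$\boxed{\,z(\pi(t))=z(a)\,\big(1-e^{-\lambda t}\big).\,} \tag{2}$$

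In particular, $\pi(t)$ increases from $\pi_0$ toward $a$. The targets $a^{(G)}$ therefore decrease with $G$ and stay above $\pi_0$.

## Comparison to Prior Analyses

Eq. 2 is a rearrangement of the sigmoidal solution of Saxe et al. (4, 5), and taking reciprocals is the textbook way to linearize the logistic equation. Gidel et al. (6) also work with reciprocal strengths. They show that one learner thresholds the singular values sharply as $\pi_0\to0$, on the time scale $\ln(1/\pi_0)$. The failure of one generation is thus a statement about a fixed initialization. Below, $\pi_0$ is fixed and the number of generations takes over the role of $1/\pi_0$.

Products of per-round shrinkage factors appear in the analysis of self-distillation by Mobahi et al. (7) and of self-training by Wu et al. (8). Chazelle and Wang (9) sustain a language in Bayesian IL by lengthening the training sessions, logarithmically in the discrete case, and summing the losses over generations. Our estimate for the wanted modes uses that idea. What we add is the application of Eq. 2 across generations, with a training time that makes the accumulated loss vanish on one side of a threshold and become total on the other.

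## Separating Modes Over Generations

Divide the modes into *maintained* modes, which should survive, and *removable* modes, which should not. As in ref. 2, the removable modes are the weaker ones, so there is a number $\theta>0$ with

$$\lambda_r<\theta<\lambda_m\quad\text{for all removable } r \text{ and maintained } m. \tag{3}$$

Fix a tolerance $\rho>\pi_0$. The *escaping time* of a mode is the time at which it passes $\rho$. Its *hitting time* is the time at which it comes within $\rho$ of its target.

**Definition 1:** A chain of $N$ generations *separates* the dataset if $a^{(N)}\le\rho$ for every removable mode and $a^{(N)}\ge a-\rho$ for every maintained mode.

For $N=1$, a separating stopping time exists exactly when every maintained mode hits no later than any removable mode escapes. This is the criterion of ref. 2. For larger $N$, separation implies that criterion in the last generation, because strengths increase with time and $a^{(N-1)}\le a$. It also requires the maintained modes to stay close to their *original* targets.

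**Why One Generation Is Not Enough.** We can now state and prove both halves of the theorem.

**Theorem 1.** *Fix $0<\pi_0<\rho$ and a dataset $(X,Y)$ that has modes of both kinds and satisfies Eq. 3.*

*(i) One generation can fail. For all sufficiently large $c$, no stopping time lets a single generation separate $(X,cY)$.*

*(ii) Many generations succeed. Train $N$ generations on $(X,Y)$, each for time $t=(\ln N)/\theta$. As $N\to\infty$, we have $a^{(N)}\to\pi_0$ for every removable mode and $a^{(N)}\to a$ for every maintained mode. Hence the chain separates the dataset for all sufficiently large $N$.*

Such datasets exist, for example $X=I_2$ and $Y=\mathrm{diag}(2,1)$ with the labels scaled so that both targets exceed $\pi_0$. The datasets $(X,cY)$ in (i) satisfy Eq. 3 with threshold $c\theta$, so by (ii) they are separated by many generations although not by one.

**Proof:** (i) Eq. 2 says that $\pi_0/\pi(t)=e^{-\lambda t}+(1-e^{-\lambda t})\pi_0/a$, so

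$$e^{-\lambda t}\le \pi_0/\pi(t)\le e^{-\lambda t}+\pi_0/a .$$

Take a removable mode $r$ and a maintained mode $m$. If $a_r\ge2\rho$ and $\pi_r(t)\le\rho$, the right inequality gives $e^{-\lambda_rt}\ge\pi_0/(2\rho)$. The left inequality then gives

$$\pi_m(t)\le\pi_0e^{\lambda_mt}\le\pi_0\,(2\rho/\pi_0)^{\lambda_m/\lambda_r}. \tag{4}$$

Scaling $Y$ by $c$ multiplies all singular values and targets by $c$ and leaves the last expression unchanged. For large $c$, we therefore have $a_r\ge2\rho$ and that expression is less than $a_m-\rho$. So no stopping time separates.

(ii) With $t=(\ln N)/\theta$, Eq. 2 reads

$$z\big(a^{(G+1)}\big)=z\big(a^{(G)}\big)\Big(1-N^{-\delta a^{(G)}/\theta}\Big). \tag{5}$$

For a removable mode, $\delta a^{(G)}\le\lambda<\theta$ in every generation. Hence

$$z\big(a^{(N)}\big)\le\big(1-N^{-\lambda/\theta}\big)^N\le\exp\big(-N^{1-\lambda/\theta}\big)\to0,$$

which means that $a^{(N)}\to\pi_0$.

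For a maintained mode, choose any $b$ with $\max(\pi_0,\theta/\delta)<b<a$. For large $N$ we have $N^{1-\delta b/\theta}<z(a)-z(b)$. By Eq. 5, a generation whose target exceeds $b$ lowers $z$ by at most $N^{-\delta b/\theta}$. Induction on $G$ then gives

$$z\big(a^{(G)}\big)\ge z(a)-G\,N^{-\delta b/\theta}>z(b)\qquad(0\le G\le N).$$

Thus $b<a^{(N)}\le a$. Since $b$ can be arbitrarily close to $a$, we have $a^{(N)}\to a$. There are finitely many modes, so every sufficiently large $N$ separates them all at once. ∎

**A Failure Without Rescaling.** Eq. 4 also applies to the compositional dataset in figure 2 of ref. 2. Its three distinct singular values are $\sqrt{15}/2$, $\sqrt5/2$, and $\sqrt3/2$, with targets $\sqrt{3/5}$, $\sqrt{1/5}$, and $\sqrt{1/3}$. Take $\pi_0=0.001$ and $\rho=0.005$, both values used in that paper. Consecutive singular values have ratio below 2. So until a mode escapes, the next stronger mode stays below $0.001\times10^2=0.1$, while every target exceeds $0.44$. One generation therefore fails whether we wish to remove the lowest level or the lowest two. By Theorem 1(ii), a long enough chain succeeds in both cases.

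**Chains That Never End.** Ref. 2 describes the successful regime by letting $G\to\infty$. The same two estimates cover that formulation.

**Observation 2.** *If every generation trains for time at most $t$, then a mode with original singular value $\lambda$ never escapes in any generation $G>e^{\lambda t}\ln(1/z(\rho))$.*

**Proof:** Iterating Eq. 2 gives $z(a^{(G)})\le\exp(-Ge^{-\lambda t})<z(\rho)$. So the target is below $\rho$, and the strength never exceeds the target. ∎

If the maintained modes are treated as constant, as in ref. 2, then Observation 2 alone proves the second half of the theorem: take $t$ to be the largest of their hitting times. In the exact dynamics, however, the observation applies to the maintained modes too, so an endless chain with bounded training times erases everything. Slowly lengthening the training, in the manner of ref. 9, prevents this.

**Observation 3.** *Assume Eq. 3, let $\varepsilon>0$, and train generation $G=0,1,2,\dots$ for time $\ln(N+G)/\theta$. If $N$ is large enough, every maintained mode stays within $\varepsilon$ of its original target forever, while every removable mode tends to $\pi_0$ as $G\to\infty$.*

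**Proof:** For a removable mode, Eq. 2 gives $z(a^{(G)})\le\exp\big(-\sum_{j<G}(N+j)^{-\lambda/\theta}\big)$, and the series diverges because $\lambda<\theta$. For a maintained mode, choose $b$ as in Theorem 1(ii), with $b>a-\varepsilon$ as well. Since $\delta b>\theta$, we have $\sum_{j\ge0}(N+j)^{-\delta b/\theta}<z(a)-z(b)$ for large $N$. Generation $j$ lowers $z$ by at most the $j$th term of this series if its target exceeds $b$. By induction, $a^{(G)}>b$ for all $G$. ∎

## Discussion

The theorem comes down to a comparison of two exponentials. One generation removes a fraction $e^{-\lambda t}$ of a mode in the coordinate $z$, and the chain contains $e^{\theta t}$ generations. Their product tends to infinity for $\lambda<\theta$ and to zero for $\lambda>\theta$.

Two features of the statement are forced by the model. First, removal means a return to the initial strength $\pi_0$, since Eq. 2 allows nothing lower. Second, an ordering assumption such as Eq. 3 cannot be dropped. The right side of Eq. 2 increases with $a$ when $\delta$ is fixed, so two modes with the same $\delta$ keep their order in every generation.

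Like the generational dynamics on which Theorem 2 of ref. 2 rests, our proof concerns gradient flow with one hidden layer and decoupled modes. We make no claim about finite step sizes or unaligned random initial weights. Our statement of that theorem, and our description of its original proof, follow the main text of ref. 2 rather than its supporting appendix.

## Materials and Methods

For completeness we recall the reduction to Eq. 1, which is due to Saxe et al. (4, 5), and the relabeling rule of ref. 2. Write the singular value decomposition as $\Sigma^{yx}=\sum_\alpha\lambda_\alpha u^\alpha v^{\alpha T}$, with $\Sigma^xv^\alpha=\delta_\alpha v^\alpha$. Gradient flow on the quadratic loss for the network $W^2W^1$ is

$$\tau\dot W^1=(W^2)^TE,\qquad \tau\dot W^2=E\,(W^1)^T,\qquad E=\Sigma^{yx}-W^2W^1\Sigma^x .$$

The hidden layer is wide enough to contain orthonormal vectors $h^\alpha$, one for each mode. The decoupled initialization has the form

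$$W^1=\sum_\alpha w_\alpha h^\alpha v^{\alpha T},\qquad W^2=\sum_\alpha w_\alpha u^\alpha h^{\alpha T},$$

with $w_\alpha(0)=\sqrt{\pi_0}$. For weights of this form, $E=\sum_\alpha(\lambda_\alpha-\delta_\alpha w_\alpha^2)u^\alpha v^{\alpha T}$. Both matrix equations then reduce to $\tau\dot w_\alpha=w_\alpha(\lambda_\alpha-\delta_\alpha w_\alpha^2)$, so the form is preserved. The strength $\pi_\alpha=w_\alpha^2$ satisfies $\tau\dot\pi_\alpha=2\pi_\alpha(\lambda_\alpha-\delta_\alpha\pi_\alpha)$, which is Eq. 1 when time is measured in units of $\tau/2$. Its solution is equation 5 of ref. 2.

The next generation receives the labels $W^2W^1X$. Its input–output correlation matrix is

$$W^2W^1\Sigma^x=\sum_\alpha\delta_\alpha\pi_\alpha(t)\,u^\alpha v^{\alpha T}.$$

The singular vectors and the $\delta_\alpha$ are unchanged, and the new targets are the strengths $\pi_\alpha(t)$.

---

1. S. Kirby, H. Cornish, K. Smith, Cumulative cultural evolution in the laboratory: An experimental approach to the origins of structure in human language. *Proc. Natl. Acad. Sci. U.S.A.* **105**, 10681–10686 (2008).
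2. D. Jarvis, R. Klein, B. Rosman, A. M. Saxe, Compositionality and systematicity emerge from iterated learning in deep linear networks. *Proc. Natl. Acad. Sci. U.S.A.* (2026). doi:10.1073/pnas.2509739123.
3. D. Jarvis et al., "A linear network theory of iterated learning" in *NeurIPS Workshops* (2024).
4. A. M. Saxe, J. L. McClelland, S. Ganguli, "Exact solutions to the nonlinear dynamics of learning in deep linear neural networks" in *International Conference on Learning Representations* (2014).
5. A. M. Saxe, J. L. McClelland, S. Ganguli, A mathematical theory of semantic development in deep neural networks. *Proc. Natl. Acad. Sci. U.S.A.* **116**, 11537–11546 (2019).
6. G. Gidel, F. Bach, S. Lacoste-Julien, "Implicit regularization of discrete gradient dynamics in linear neural networks" in *Advances in Neural Information Processing Systems* (2019). arXiv:1904.13262.
7. H. Mobahi, M. Farajtabar, P. L. Bartlett, "Self-distillation amplifies regularization in Hilbert space" in *Advances in Neural Information Processing Systems* (2020). arXiv:2002.05715.
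8. M. Wu, A. Y. Yang, Q. Sun, Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv [Preprint] (2026). arXiv:2602.14029.
9. B. Chazelle, C. Wang, "Self-sustaining iterated learning" in *Innovations in Theoretical Computer Science* (2017). arXiv:1609.03960.
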